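# A Short Proof of Strong Convergence for Modified Mann-Type Subgradient Extragradient Rules with Countably Many Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cui et al. (2022) introduced two inertial Mann-type subgradient extragradient rules in a real Hilbert space. The rules seek a solution of a variational inequality that is also fixed by an asymptotically nonexpansive operator $S$ and by countably many nonexpansive operators. Such a point is assumed to exist, and the cost operator is pseudomonotone and Lipschitz, with sequentially weakly lower semicontinuous norm. Under conditions on the parameters, their main theorem states that the iterates converge strongly to a distinguished solution if and only if $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$. We give one short, self-contained proof for both rules. It rests on a single energy inequality and needs no preliminary boundedness step, no limit $W$-operator and no auxiliary lemma on real sequences. It also shows that, under the same standing assumptions, the iterates always converge strongly, so both conditions of the criterion hold automatically.

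**Keywords:** Mann-type subgradient extragradient rule; variational inequality; asymptotically nonexpansive operator; energy inequality; strong convergence

**MSC:** 47J25; 47J20; 47H10; 47H09

## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $P_C$ the metric projection onto $C$. We write $\mathrm{Fix}(S)$ for the fixed-point set of an operator $S:H\to H$. Following Goebel and Kirk [1], we call $S$ asymptotically nonexpansive if there are numbers $\theta_k\ge0$ with $\theta_k\to0$ and

$$\|S^kx-S^ky\|\le(1+\theta_k)\|x-y\|\qquad\forall k\ge1,\ x,y\in H.$$

Nonexpansive operators are those for which one can take $\theta_k\equiv0$. For $A:H\to H$, the variational inequality problem (VIP) asks for $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$. Its solutions form the set $\mathrm{VI}(C,A)$.

Korpelevich's extragradient method [2] for the VIP projects twice onto $C$ in each step. Censor, Gibali and Reich [3] replaced the second projection by one onto a half-space. Thong and Hieu [4] combined that method with inertia, a line search and a fixed-point constraint, and proved weak convergence. Ceng and Shang [5] obtained a criterion for strong convergence when the constraints come from an asymptotically nonexpansive operator $S$ and finitely many nonexpansive operators.

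Cui et al. [6] passed to countably many nonexpansive operators $S_i$. Their two rules, recalled in Algorithm 1 below, use a contraction $g$ and a strongly monotone operator $F$ to select a point of

$$\Omega:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i).$$

The selected point solves the hierarchical fixed-point problem (HFPP) $q^*=P_\Omega(I-\mu F+g)q^*$. Under standing assumptions recalled in Section 3, their main result [6, Theorems 1 and 3] is

$$x_n\to q^*\iff S^nx_n-S^{n+1}x_n\to0\ \text{ and }\ \sup_{n\ge1}\|x_n-x_{n-1}\|<\infty.\tag{1}$$

Their proof first bounds the iterates, then derives two recursions, and finally treats two cases, using Maingé's lemma [7]. We know of no other proof of (1). For iterations without inertia and without the powers $S^n$, this pattern was streamlined by Saejung and Yotkaew [8] and by Aoyama and Kohsaka [9]. Sulaver [10] recently applied it to $W$-operators. These arguments make the residual of step $n$ small along a subsequence, but give no control of step $n-1$. In the present problem, both the inertial term and the passage from $S^n$ to $S$ involve step $n-1$.

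We therefore measure the total length $D_n$ of step $n$ and use the energy

$$V_n=\|x_n-q^*\|^2+cD_{n-1}^2.$$

At the indices where this energy fails to contract, one inequality shows that $x_n$ is bounded and that two consecutive steps are short. This proves, under the standing assumptions of [6] alone, that both sides of (1) are true.

Energies containing $\|x_n-x_{n-1}\|^2$ are classical for inertial methods; see Alvarez and Attouch [11] and Maingé [12]. The use of two consecutive steps to pass from $S^n$ to $S$ goes back to Schu [13]. The idea of examining the indices where descent fails comes from [7,8]. Our contribution is to put the whole previous step into the energy, so that one estimate does all of this work and also replaces the boundedness step.

Section 2 proves three known facts about the operators. Section 3 contains the convergence proof, Section 4 an example, and Section 5 a summary.

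## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. An operator $A:H\to H$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is $\eta$-strongly monotone, with $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. For a nonempty closed convex set $E$ and $t\in[0,1]$, we have

$$\langle x-P_Ex,\,y-P_Ex\rangle\le0\qquad\forall x\in H,\ y\in E,\tag{2}$$

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\qquad\forall x,y\in H.\tag{3}$$

**Definition 1** ([14])**.** Given nonexpansive operators $S_i:H\to H$ and numbers $\xi_i\in(0,1)$, put

$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$

The next three lemmas are known. We include their proofs so that no part of the argument is left to a citation.

**Lemma 1** (see [10, Theorem 3.1 and Corollary 3.2])**.** *Let $p\in\bigcap_i\mathrm{Fix}(S_i)$. Then $\|W_nx-p\|\le\|x-p\|$ for all $x$. If, along an infinite set of indices, $w_n$ is bounded and $w_n-W_nw_n\to0$, then $w_n-S_iw_n\to0$ along that set for each $i$.*

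**Proof.** Put $e_{n,i}(x)=\|S_iU_{n,i+1}x-x\|$. By (3),

$$\|U_{n,i}x-p\|^2-\|x-p\|^2\le\xi_i\big(\|U_{n,i+1}x-p\|^2-\|x-p\|^2\big)-\xi_i(1-\xi_i)e_{n,i}(x)^2.$$

Iterating over $i=1,\dots,n$ gives

$$\sum_{i=1}^n\xi_1\cdots\xi_i(1-\xi_i)\,e_{n,i}(x)^2\le\|x-p\|^2-\|W_nx-p\|^2.$$

This proves the first assertion and shows that $e_{n,i}(w_n)\to0$ for each $i$. Finally, for $n>i$,

$$\|S_ix-x\|\le e_{n,i}(x)+\|U_{n,i+1}x-x\|\le e_{n,i}(x)+e_{n,i+1}(x).\qquad\square$$

**Lemma 2** (see [1,15])**.** *Let $T:H\to H$ be asymptotically nonexpansive.*

*(a) $\mathrm{Fix}(T)$ is closed and convex.*

*(b) If $x_n\rightharpoonup z$ and $x_n-Tx_n\to0$, then $Tz=z$.*

**Proof.** Closedness follows from continuity. A point $z$ is fixed as soon as some $R\ge0$ satisfies

$$\|T^kz-z\|^2+R\le(1+\theta_k)^2R\qquad\forall k\ge1,\tag{4}$$

because then $T^kz\to z$ and $Tz=\lim_kT^{k+1}z=z$.

For (a), let $z=tp+(1-t)q$ with $p,q\in\mathrm{Fix}(T)$ and $t\in[0,1]$. Take $R=t\|z-p\|^2+(1-t)\|z-q\|^2=t(1-t)\|p-q\|^2$. By (3), the left side of (4) equals $t\|T^kz-p\|^2+(1-t)\|T^kz-q\|^2$, so (4) holds.

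For (b), take $R=\limsup_n\|x_n-z\|^2$. Since $T$ is Lipschitz, $x_n-T^kx_n\to0$ for each $k$. By weak convergence, the left side of (4) equals $\limsup_n\|T^kz-x_n\|^2=\limsup_n\|T^kz-T^kx_n\|^2$, so (4) holds again. $\square$

**Lemma 3** (see [16] for (a) and [17] for the argument in (b))**.** *Let $A:H\to H$ be continuous and pseudomonotone, and suppose that*

$$\{y_n\}\subset C,\quad y_n\rightharpoonup z\quad\Longrightarrow\quad\|Az\|\le\liminf_n\|Ay_n\|.\tag{5}$$

*(a) $\mathrm{VI}(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \forall y\in C\}$. In particular, this set is closed and convex.*

*(b) If $\{y_n\}\subset C$, $y_n\rightharpoonup z$ and $\liminf_n\langle Ay_n,y-y_n\rangle\ge0$ for all $y\in C$, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** (a) Pseudomonotonicity gives the inclusion $\subset$. For the converse, replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$.

(b) The set $C$ is weakly closed, so $z\in C$. If $Az=0$, we are done. Otherwise $\liminf_n\|Ay_n\|>0$ by (5). Fix $y\in C$ and, for large $n$, put

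$$t_n=\max\{0,\langle Ay_n,y_n-y\rangle\},\qquad y_n'=y+t_n\frac{Ay_n}{\|Ay_n\|^2}.$$

Then $t_n\to0$, $y_n'\to y$ and $\langle Ay_n,y_n'-y_n\rangle\ge0$. Hence $\langle Ay_n',y_n'-y_n\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. Now apply (a). $\square$

## 3. Strong Convergence of Rules

The following assumptions are in force throughout this section.

- $S:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and $S_i$, $\xi_i$, $W_n$ are as in Definition 1.
- $A:H\to H$ is pseudomonotone, $L$-Lipschitz and satisfies (5).
- $g:H\to H$ is $\delta$-Lipschitz, and $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz. Moreover, $0<\mu<2\eta/\kappa^2$ and $0\le\delta<\zeta:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- $\Omega\ne\emptyset$.

The parameters $\epsilon_n,\sigma_n\in[0,1]$ and $\alpha_n,\beta_n\in(0,1)$ satisfy:

(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

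(ii) $\epsilon_n^2/\alpha_n\to0$ and $\theta_n/\alpha_n\to0$;

(iii) $0<\liminf_n\sigma_n\le\limsup_n\sigma_n<1$;

(iv) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

These are the assumptions of [6] with three relaxations. That paper requires $\sup_n\epsilon_n/\alpha_n<\infty$, which with (i) implies $\epsilon_n^2/\alpha_n\to0$. It also requires $\sup_i\xi_i<1$ and $\alpha_n+\beta_n<1$, which we do not use.

Put $G=\mu F-g$ and $m=\zeta-\delta\in(0,1]$. Expanding the square shows that $I-\mu F$ is $(1-\zeta)$-Lipschitz, so $I-G$ is $(1-m)$-Lipschitz. Hence $G$ is $2$-Lipschitz and $m$-strongly monotone. By Lemmas 2(a) and 3(a), $\Omega$ is closed and convex. Banach's contraction principle therefore gives a unique solution $q^*=P_\Omega(I-G)q^*$ of the HFPP, and (2) yields

$$\langle Gq^*,z-q^*\rangle\ge0\qquad\forall z\in\Omega.\tag{6}$$

---

**Algorithm 1** The two rules of Cui et al. (see [6])

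**Initial Step:** Choose $l,\nu\in(0,1)$, $\gamma>0$ and $x_0,x_1\in H$. The first rule [6, Algorithm 4] uses $(b_n,v_n)=(w_n,x_n)$ below. The second rule [6, Algorithm 5] uses $(b_n,v_n)=(x_n,u_n)$.

**Iterations:** For $n\ge1$, perform the following steps.

**Step 1.** Put $w_n=x_n+\epsilon_n(x_n-x_{n-1})$ and $u_n=(1-\sigma_n)b_n+\sigma_nW_nw_n$. Take the largest $\varsigma_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(u_n-\varsigma_nAu_n)$ satisfies

$$\varsigma_n\|Au_n-Ay_n\|\le\nu\|u_n-y_n\|.\tag{7}$$

**Step 2.** Put $q_n=P_{C_n}(u_n-\varsigma_nAy_n)$, where $C_n=\{y\in H:\langle u_n-\varsigma_nAu_n-y_n,y-y_n\rangle\le0\}$.

**Step 3.** Put $s_n=S^nq_n$ and $x_{n+1}=\alpha_ng(x_n)+\beta_nv_n+((1-\beta_n)I-\alpha_n\mu F)s_n$.

**Nonexpansive variant:** If $S$ is nonexpansive, one may instead use $s_n=Sq_n$ for all $n$, as in [6, Theorems 2 and 4].

---

Every trial step size not exceeding $\nu/L$ satisfies (7). Thus the search terminates, and $\varsigma_n\ge\varsigma_*:=\min\{\gamma,\nu l/L\}$.

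We write Step 3 as

$$x_{n+1}=z_n-\alpha_nh_n,\qquad z_n=\beta_nv_n+(1-\beta_n)s_n,\qquad h_n=\mu Fs_n-g(x_n).$$

Set $a_n=\|x_n-q^*\|$ and

$$
\begin{aligned}
r_n&=\|b_n-W_nw_n\|+\|u_n-y_n\|+\|y_n-q_n\|+\|v_n-s_n\|,\\
D_n&=\|x_n-w_n\|+r_n+\|z_n-x_{n+1}\|.
\end{aligned}
$$

The number $D_n$ is the total length of six segments. Their union is connected, because $b_n\in\{x_n,w_n\}$, $u_n\in[b_n,W_nw_n]$, $v_n\in\{x_n,u_n\}$ and $z_n\in[v_n,s_n]$. By the triangle inequality,

$$\text{any two of }\ x_n,\ w_n,\ W_nw_n,\ u_n,\ y_n,\ q_n,\ s_n,\ x_{n+1}\ \text{ are at distance at most }D_n.\tag{8}$$

**Lemma 4.** *There is $c\in(0,m]$ such that, for all large $n$,*

$$\|z_n-q^*\|^2+4cr_n^2\le(1+\theta_n)^2(a_n+\epsilon_nD_{n-1})^2.$$

**Proof.** Put $M=a_n+\epsilon_nD_{n-1}$. By (8) and Lemma 1, the points $x_n,w_n,W_nw_n$ lie within distance $M$ of $q^*$. So do $b_n,u_n,v_n$, and (3) gives

$$\|u_n-q^*\|^2\le M^2-\sigma_n(1-\sigma_n)\|b_n-W_nw_n\|^2.\tag{9}$$

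Next we derive the usual estimate of [3]. We have $q^*\in C\subset C_n$ by (2), and $\langle Ay_n,y_n-q^*\rangle\ge0$ by Lemma 3(a). Inequality (2) for $P_{C_n}$ and the inclusion $q_n\in C_n$ give, respectively,

$$
\begin{aligned}
\langle u_n-q_n,q^*-q_n\rangle&\le\varsigma_n\langle Ay_n,q^*-q_n\rangle\le\varsigma_n\langle Ay_n,y_n-q_n\rangle,\\
\langle u_n-y_n,q_n-y_n\rangle&\le\varsigma_n\langle Au_n,q_n-y_n\rangle.
\end{aligned}
$$

By (7), the right sides add up to at most $\nu\|u_n-y_n\|\|y_n-q_n\|\le\frac\nu2(\|u_n-y_n\|^2+\|y_n-q_n\|^2)$. Expanding the left sides by $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$, we get

$$\|q_n-q^*\|^2\le\|u_n-q^*\|^2-(1-\nu)\big(\|u_n-y_n\|^2+\|y_n-q_n\|^2\big).\tag{10}$$

Now apply (3) to $z_n-q^*$, and use $\|s_n-q^*\|\le(1+\theta_n)\|q_n-q^*\|$ together with (9) and (10):

$$
\begin{aligned}
\|z_n-q^*\|^2\le(1+\theta_n)^2M^2-(1-\beta_n)\Big[&\sigma_n(1-\sigma_n)\|b_n-W_nw_n\|^2+\beta_n\|v_n-s_n\|^2\\
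&+(1-\nu)\big(\|u_n-y_n\|^2+\|y_n-q_n\|^2\big)\Big].
\end{aligned}
$$

By (iii) and (iv), there is $c\in(0,m]$ such that each of the four subtracted squares eventually has coefficient at least $16c$. The sum of these squares is at least $r_n^2/4$. $\square$

**Lemma 5.** *If $x_n\rightharpoonup z$ and $D_{n-1}+D_n\to0$ along an infinite set of indices, then $z\in\Omega$.*

**Proof.** All limits are taken along the given set. By (8), $w_n\rightharpoonup z$ and $w_n-W_nw_n\to0$. Lemmas 1 and 2(b) give $S_iz=z$ for every $i$.

Put $K=1+\sup_k\theta_k$. Since $Ss_{n-1}=S^nq_{n-1}$, applying (8) at $n-1$ and at $n$ gives

$$
\begin{aligned}
\|x_n-Sx_n\|&\le\|x_n-s_n\|+\|S^nq_n-S^nq_{n-1}\|+\|Ss_{n-1}-Sx_n\|\\
&\le D_n+K(D_n+D_{n-1})+KD_{n-1}\to0.
\end{aligned}
$$

In the nonexpansive variant, $\|x_n-Sx_n\|\le\|x_n-s_n\|+\|q_n-x_n\|\le2D_n\to0$. In either case, $Sz=z$ by Lemma 2(b).

Finally, $y_n\rightharpoonup z$ by (8). For $y\in C$, inequality (2) gives $\varsigma_n\langle Au_n,y-y_n\rangle\ge\langle u_n-y_n,y-y_n\rangle$. Hence

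$$\langle Ay_n,y-y_n\rangle\ge-(\varsigma_*^{-1}+L)D_n\|y-y_n\|\to0,$$

and $z\in\mathrm{VI}(C,A)$ by Lemma 3(b). $\square$

**Theorem 1.** *Under the assumptions of this section, let $\{x_n\}$ be generated from arbitrary $x_0,x_1\in H$ by either rule of Algorithm 1, or by its nonexpansive variant. Then $x_n\to q^*$, where $q^*\in\Omega$ is the unique solution of the HFPP $q^*=P_\Omega(I-\mu F+g)q^*$.*

**Proof.** With $c$ from Lemma 4, define for $n\ge2$

$$V_n=a_n^2+cD_{n-1}^2,\qquad Q_n=a_n^2+\frac{D_{n-1}^2+D_n^2}{\alpha_n}.$$

**Claim 1.** *There is a sequence $\tau_n\to0$ such that, for all large $n$,*

$$V_{n+1}\le(1-m\alpha_n)V_n-\alpha_n\big[cQ_n+2\langle Gq^*,x_n-q^*\rangle-\tau_n(1+Q_n)\big].\tag{11}$$

Put $B_n=\sqrt{1+Q_n}$. Then

$$1\le B_n,\qquad a_n\le B_n,\qquad D_{n-1},D_n\le\sqrt{\alpha_n}\,B_n.$$

The factors $O(\cdot)$ and $o(\cdot)$ below are estimated from the fixed data alone; no bound on $B_n$ is assumed. By (ii), $\epsilon_nD_{n-1}=o(\alpha_n)B_n$. By (8), $\|h_n-Gx_n\|=\mu\|Fs_n-Fx_n\|\le\mu\kappa D_n$. Since $\|Gx_n\|\le\|Gq^*\|+2a_n$, it follows that $\|h_n\|=O(1)B_n$. Consequently,

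$$(1+\theta_n)^2(a_n+\epsilon_nD_{n-1})^2\le a_n^2+o(\alpha_n)B_n^2,\tag{12}$$

$$D_n^2\le2r_n^2+2\big(\epsilon_nD_{n-1}+\alpha_n\|h_n\|\big)^2\le2r_n^2+O(\alpha_n^2)B_n^2.\tag{13}$$

Strong monotonicity of $G$ and $\|x_{n+1}-x_n\|\le D_n$ also give

$$
\begin{aligned}
\langle h_n,x_{n+1}-q^*\rangle&=\langle Gx_n,x_n-q^*\rangle+\langle h_n-Gx_n,x_n-q^*\rangle+\langle h_n,x_{n+1}-x_n\rangle\\
&\ge ma_n^2+\langle Gq^*,x_n-q^*\rangle-O(\sqrt{\alpha_n})B_n^2.
\end{aligned}\tag{14}
$$

Since $z_n=x_{n+1}+\alpha_nh_n$, we have $\|z_n-q^*\|^2\ge a_{n+1}^2+2\alpha_n\langle h_n,x_{n+1}-q^*\rangle$. Substituting this and (12)–(14) into Lemma 4 yields

$$a_{n+1}^2+2cD_n^2\le(1-2m\alpha_n)a_n^2-2\alpha_n\langle Gq^*,x_n-q^*\rangle+o(\alpha_n)B_n^2.$$

Subtract $cD_n^2$ from both sides. The result implies (11), because $c\le m\le1$ gives

$$
\begin{aligned}
(1-m\alpha_n)V_n-c\alpha_nQ_n&=(1-(m+c)\alpha_n)a_n^2-cD_n^2-mc\alpha_nD_{n-1}^2\\
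&\ge(1-2m\alpha_n)a_n^2-cD_n^2-\alpha_n^2B_n^2.
\end{aligned}
$$

**Claim 2.** *If the set $J=\{n\ge2:V_{n+1}>(1-m\alpha_n)V_n\}$ is infinite, then $V_{n+1}\to0$ along $J$.*

For large $n\in J$, the bracket in (11) is negative, so

$$cQ_n\le2\langle Gq^*,q^*-x_n\rangle+\tau_n(1+Q_n).\tag{15}$$

The first term on the right is at most $2\|Gq^*\|\sqrt{Q_n}$, and $\tau_n\to0$. Hence $Q_n$ is bounded on $J$. Along $J$, therefore, $x_n$ is bounded and $D_{n-1}^2+D_n^2\le\alpha_nQ_n\to0$.

By Lemma 5, every weak cluster point of $\{x_n\}_{n\in J}$ lies in $\Omega$. Weak sequential compactness and (6) give $\limsup_{n\in J}\langle Gq^*,q^*-x_n\rangle\le0$. Now (15) shows that $Q_n\to0$ along $J$. The claim follows from $V_{n+1}\le(a_n+D_n)^2+D_n^2\le3Q_n$.

**Claim 3.** *$V_n\to0$.*

Fix $t>0$. By Claim 2 and the definition of $J$, there is $N$ such that $V_{n+1}\le\max\{t,(1-m\alpha_n)V_n\}$ for all $n\ge N$. By induction,

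$$V_{n+1}\le\max\Big\{t,\ V_N\prod_{k=N}^n(1-m\alpha_k)\Big\}.$$

The product tends to $0$ by (i), and $t$ is arbitrary. Thus $\|x_n-q^*\|^2\le V_n\to0$. $\square$

The four theorems of [6] follow at once.

**Theorem 2** (cf. [6, Theorems 1–4])**.** *Under the assumptions of this section, and in particular under those of [6], equivalence (1) holds for both rules of Algorithm 1. For their nonexpansive variants, $x_n\to q^*$ if and only if $\sup_n\|x_n-x_{n-1}\|<\infty$.*

**Proof.** By Theorem 1, $x_n\to q^*$. Hence the increments are bounded, and $\|S^nx_n-S^{n+1}x_n\|\le(2+\theta_n+\theta_{n+1})a_n\to0$. Both sides of each equivalence are therefore true. $\square$

The proof differs from the earlier ones in four respects.

(a) One inequality, (11), replaces the boundedness step and the two recursions of [6]. Boundedness is needed only on $J$, where it is read off from (15).

(b) The induction in Claim 3 replaces Maingé's lemma, the recursion lemma [6, Lemma 4] and the separate treatment of monotone and nonmonotone errors. The lemma of [8], which packages those steps, is not needed either.

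(c) Statement (8) replaces the separate limit computations for the intermediate points, and it covers all four schemes together. As in [10], the limit of $W_n$ is not needed.

(d) The backward increment is controlled. In Aspect 2 of the proof of [6, Theorem 1], the term $(\epsilon_{\varphi(n)}/\alpha_{\varphi(n)})\|x_{\varphi(n)}-x_{\varphi(n)-1}\|$ is discarded in the limit along Maingé's indices $\varphi(n)$. However, only the forward increment $\|x_{\varphi(n)+1}-x_{\varphi(n)}\|$ has been shown to vanish there, and $\epsilon_n/\alpha_n$ is merely bounded. The term $cD_{n-1}^2$ in $V_n$ removes this difficulty.

## 4. Applicability of Rules

Criterion (1) refers to the iterates, whereas the hypotheses of Theorem 1 concern only the data. In the following example, the powers of $S$ are not asymptotically regular.

**Example 1.** Let $H=\mathbf R^4$, with points $x=(t_1,t_2,t_3,t_4)$, and let $C=[-2,5]^4$. Put

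$$Ax=(\max\{t_1-3,0\},0,0,0),\qquad Sx=(t_1,-t_2,2t_4,0).$$

Let $S_i$ be the projection onto $\{t_1\ge1-1/i\}$, and take $\xi_i=\frac12$. The operator $A$ is monotone and $1$-Lipschitz, and it satisfies (5) because $H$ is finite-dimensional. For $n\ge2$ we have $S^nx=(t_1,(-1)^nt_2,0,0)$. So $S$ is asymptotically nonexpansive with $\theta_1=1$ and $\theta_n=0$ for $n\ge2$, although it is not nonexpansive. Here $\Omega=[1,3]\times\{0\}^3$.

Take the remaining data from [6, Section 4]:

$$g=F=\tfrac12I,\quad\mu=2,\quad\gamma=1,\quad\nu=l=\tfrac12,\quad\sigma_n=\tfrac13,\quad\epsilon_n=\alpha_n=\tfrac1{3(n+1)},\quad\beta_n=\tfrac n{3(n+1)}.$$

Then $G=\frac12I$ and $q^*=(1,0,0,0)$. For $n\ge2$ we have $\|S^nx-S^{n+1}x\|=2|t_2|$. To apply (1), one would first have to prove that the second coordinate of $x_n$ tends to zero, which is part of the desired conclusion. Theorem 1 gives $x_n\to(1,0,0,0)$ directly, for both rules and all starting points.

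## 5. Conclusions

We have proved the four convergence theorems of Cui et al. [6] by one argument, using only elementary Hilbert space facts and Banach's contraction principle. Adding the squared length of the previous step to the squared error gives an energy that handles the inertia, the powers $S^n$ and boundedness in a single inequality.

Under the standing assumptions of Section 3, the conditions $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$ never have to be checked. Those assumptions also allow $\epsilon_n=o(\sqrt{\alpha_n})$, where [6] requires $\epsilon_n=O(\alpha_n)$.
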